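\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\st}{\operatorname{st}}
\newcommand{\Beta}{\operatorname{Beta}}

\title{The Trade-off between Samples and Projections in\\
High-Dimensional Constrained Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Euclidean proximal terms allow a stochastic first-order method to reach a
small $\ell_\infty$ stationarity residual with a number of samples that is
logarithmic in the dimension $d$. We show that this saving has an unavoidable
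price when the feasible set is available only through Euclidean projections.
Fix the Euclidean smoothness constant, the noise level, the initial gap and a
sufficiently small accuracy, and let a randomized method use $N$ samples and
$P$ projections in expectation. If the noise has bounded variance in
$\ell_\infty$, then $NP^3=\Omega(d)$ is necessary. We give a method that
attains this up to logarithmic factors for every $N$ between a multiple of
$\log d$ and $d$. The optimal total $N+P$ is thus $d^{1/4}$ up to a logarithmic
factor. Under the componentwise sub-Gaussian noise of Xie, Bi and Liu, we prove
$N^2P^3=\Omega(d)$ and $NP^4=\Omega(d)$. Up to logarithmic factors,
polylogarithmically many samples then force $d^{1/3}$ projections, and
polylogarithmically many projections force $d$ samples. Both statements are
tight, but between these two ends our sub-Gaussian bounds do not match. The
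lower bounds hold already for a convex quadratic over a linear subspace. The
upper bound holds for smooth nonconvex objectives over any closed convex set.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the stochastic optimization problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\quad f(x)=\E[F(x,\zeta)]\qquad\text{s.t.}\quad x\in X,
\end{equation}
where $X$ is closed and convex, $f$ is smooth but possibly nonconvex, and $d$
is large. Following Xie, Bi and Liu \cite{XBL24}, we measure stationarity at
$x\in X$ by
\begin{equation}\label{eq:res}
r(x)\triangleq\inf\{\|\nabla f(x)+v\|_\infty \mid v\in\mathcal N_X(x)\},
\end{equation}
where $\mathcal N_X(x)$ is the normal cone.

\begin{definition}
A random point $\hat x\in X$ is \emph{$\epsilon$-stationary} if
$\E[r(\hat x)]\le\epsilon$.
\end{definition}

Suppose that each component of the gradient noise has constant size. The
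minibatch projected gradient method \cite{GLZ16} then uses
\begin{equation}\label{eq:sgd}
\mathcal O(d/\epsilon^4)\ \text{samples}\qquad\text{and}\qquad
\mathcal O(1/\epsilon^2)\ \text{Euclidean projections.}
\end{equation}
Mirror descent removes the polynomial dependence on $d$ for weaker residuals
\cite{ZH18,FH24}. For the residual \eqref{eq:res}, the dimension-insensitive
stochastic first-order methods (DISFOMs) of \cite{XBL24} reduce the number of
samples to
\begin{equation}\label{eq:disfom}
\mathcal O\big((\log d)/\epsilon^4\big),
\end{equation}
and improve the power of $\epsilon$ by variance reduction. A later paper of the
same authors \cite{XBL25} reaches $\epsilon^{-3}$ with logarithmic factors in
$d$, and asks only for bounded noise variance in $\ell_\infty$.

The bound \eqref{eq:disfom} has no second entry. Each DISFOM step solves a
proximal problem over $X$ that contains an $\ell_1$ term. In \cite{XBL24} the
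Euclidean projection onto $X$ is taken to be easy, and the proximal problem is
passed to ADMM, which projects once per iteration. Since ADMM converges linearly
on polyhedra \cite{YH16}, the authors suggest that the extra work may be small.
This raises the question that we answer here: can a method be
dimension-insensitive in samples and in projections at the same time?

It cannot. Let $N$ and $P$ be the expected numbers of samples and projections,
and fix the problem constants and a small enough $\epsilon$. If the noise has
bounded variance in $\ell_\infty$, every randomized method satisfies
\begin{equation}\label{eq:introV}
NP^3=\Omega(d)
\end{equation}
(Theorem~\ref{thm:lower}). Once $N$ exceeds a multiple of $\log d$, there is a
method with
\begin{equation}\label{eq:introU}
P=\mathcal O\big((1+d/N)^{1/3}(\log d)^{2/3}\big)
\end{equation}
(Theorem~\ref{thm:upper}). These bounds determine the whole trade-off, and the
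least total $N+P$ is $d^{1/4}$ up to a factor $\sqrt{\log d}$. Under the
sub-Gaussian assumption of \cite{XBL24}, the bound \eqref{eq:introU} still
holds, and every method satisfies
\begin{equation}\label{eq:introG}
N^2P^3=\Omega(d)\qquad\text{and}\qquad NP^4=\Omega(d).
\end{equation}
Thus any method with the sample complexity \eqref{eq:disfom} needs $d^{1/3}$
projections up to logarithmic factors, and that many suffice. At the other end,
the factor $d$ in \eqref{eq:sgd} cannot be reduced by any method whose number of
projections is independent of $d$. Between the two ends, \eqref{eq:introG} does
not match \eqref{eq:introU}: for sub-Gaussian noise we place the least total
only between $d^{1/5}$ and $d^{1/4}\sqrt{\log d}$.

The standard lower bounds for nonconvex stochastic optimization \cite{ACD23}
concern the unconstrained problem and count gradients only. Lower bounds on
projections or proximal calls are known in other settings: for convex finite
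sums \cite{WS16}, for sparse projection oracles \cite{Gar26}, and for
deterministic methods on a known nonconvex objective \cite{Barrier26}. They are
stated in terms of the accuracy. We know of no earlier result that trades
samples against projections as a function of $d$ for the residual
\eqref{eq:res}.

Several of our tools come from earlier work. The lower bound reduces
optimization to deciding the rank of a random projector from matrix--vector
products. The hardness of that task is due to Swartworth and Woodruff
\cite[Appendix~A]{SW23}; see also \cite{BHSW20}. Hiding a shift of the mean in a
rare event is a standard device in statistics \cite{DLLO16}. The inner loop of
our method is the accelerated level method \cite{Lan15} with Steiner points
\cite{BKLLS20} as centers. This combination, and its cubic rate over the
$\ell_1$ ball, are due to \cite{MG26,MBGM26,Log26}; see \cite{Ouy26} for
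quadratics. Moreau envelopes were used to save projections in \cite{TJNO20}.
Our contributions are the instances that turn a rank test into a stochastic
problem with a small initial gap, and a step that turns the level method into
either a decrease of $f$ or a bound on $r$, at a cost set by the noise.

Section~\ref{sec:prelim} gives the assumptions. Section~\ref{sec:hard} builds
the hard instances and Section~\ref{sec:method} describes the method.
Section~\ref{sec:analysis} proves the complexity bounds, and
Section~\ref{sec:concl} lists what remains open.

\section{Preliminary}\label{sec:prelim}

A method is given $d\ge2$, a point $x^1\in X$, and the positive constants
$L,\sigma,\Delta,\epsilon$ that appear below.

\begin{assumption}\label{as:oracle}
Two oracles are available. A \emph{sample} is an independent copy of $\zeta$,
after which the function $F(\cdot,\zeta)$ is known. A \emph{projection} returns
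the Euclidean projection $\Pi_X(y)$ of a chosen $y\in\R^d$. There is no other
access to $f$ or $X$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $x\in X$, the noise $w(x)\triangleq\nabla F(x,\zeta)-\nabla f(x)$ has
mean zero. In addition, one of the following holds for all $x\in X$:
\begin{itemize}
\item[(V)] $\E\|w(x)\|_\infty^2\le\sigma^2$;
\item[(G)] $\E\exp(t\,w_i(x))\le\exp(\sigma^2t^2/2)$ for all $t\in\R$ and
$i=1,\dots,d$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:smooth}
$\|\nabla F(x,\zeta)-\nabla F(y,\zeta)\|\le L\|x-y\|$ for all $\zeta$ and all
$x,y\in X$.
\end{assumption}

\begin{assumption}\label{as:gap}
$f(x^1)-\inf_Xf\le\Delta$.
\end{assumption}

With (G), Assumptions~\ref{as:noise}--\ref{as:gap} are those of \cite{XBL24}.
Condition (V) is the noise assumption of \cite{XBL25}. Neither condition
requires the components of the noise to be independent. Revealing all of
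$F(\cdot,\zeta)$ strengthens the lower bounds, which therefore cover variance
reduction, function values and any reuse of samples. Our own method evaluates
one gradient per sample and needs smoothness of $f$ only.

\begin{definition}
A \emph{method} chooses each oracle call, the time to stop and its output as
measurable functions of the past answers and of internal randomness. Let
$N,P\ge1$. An \emph{$(N,P)$-method} for a class of instances returns an
$\epsilon$-stationary point on every instance of the class, using at most $N$
samples and at most $P$ projections in expectation.
\end{definition}

\paragraph{Notation.}
$\|\cdot\|$ is the Euclidean norm and $e_1$ is the first unit vector. The
letters $c,C,C_1$ denote positive absolute constants. A random subspace is
\emph{uniform} if its law is rotation invariant. We write
\[
S\triangleq\sigma^2/\epsilon^2,\qquad\Lambda\triangleq\log(2d).
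\]

\section{Hard instances}\label{sec:hard}

If $X$ is a linear subspace, then $\mathcal N_X(x)=X^\perp$, and H\"older's
inequality gives
\begin{equation}\label{eq:holder}
r(x)\ge\frac{|\nabla f(x)^Tq|}{\|q\|_1}\qquad\text{for all }q\in X\setminus\{0\}.
\end{equation}
The residual is therefore sensitive to feasible directions of small $\ell_1$
norm. We construct a subspace with two distinguished coordinates. One of them
can be moved along such a direction. Moving the other forces a displacement that
is spread over many coordinates, where a tiny change in the mean of the noise
reverses the slope of $f$. The stationary points depend on which coordinate is
which, and both oracles are slow to reveal this.

\subsection{Choice of $X$}

Write the vectors of $\R^{2n}$ as pairs $(u,v)\in\R^n\times\R^n$, with $n\ge8$.
The two behaviors come from random subspaces whose dimensions differ by six.

\begin{lemma}\label{lm:geom}
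Let $W$ be a uniform subspace of $\R^{2n}$.
\begin{itemize}
\item[(a)] If $\dim W=n+3$, then with probability at least $15/16$ there is
$(u,0)\in W$ with $ne_1^Tu=1$ and $\|u\|_1\le4$.
\item[(b)] If $\dim W=n-3$, then with probability at least $15/16$ there is
$z\in\R^n$ with $\|z\|^2\le8n^3$ such that $ne_1^Tu=z^Tv$ for all $(u,v)\in W$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The space $H=\{u\mid(u,0)\in W\}$ has dimension $3$ almost surely and is
uniform in $\R^n$. Hence $\beta=\|\Pi_He_1\|^2$ has the law
$\Beta(\frac32,\frac{n-3}2)$, and $\E[1/\beta]=n-2$. The vector
$u=\Pi_He_1/(n\beta)$ satisfies $ne_1^Tu=1$ and
\[
\E\|u\|_1^2\le n\,\E\|u\|^2=\E[1/(n\beta)]\le1.
\]
Markov's inequality gives the claim.

(b) Write $W=\{(Ay,By)\mid y\in\R^{n-3}\}$, where $A$ and $B$ are independent
$n\times(n-3)$ standard Gaussian matrices. Put $z=nB(B^TB)^{-1}A^Te_1$. Then
$z^TBy=ne_1^TAy$ for all $y$. The vector $A^Te_1$ is standard Gaussian and
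independent of $B$, and the mean of the inverse Wishart matrix is
$\E(B^TB)^{-1}=I/(n-(n-3)-1)=I/2$. Therefore
$\E\|z\|^2=n^2(n-3)/2\le n^3/2$. Apply Markov's inequality again.
\end{proof}

Suppose that $d\ge8n$ and set $M=n\lfloor d/(4n)\rfloor$. Then $M\ge2n$,
$M\ge d/8$ and $2(1+n+M)\le d$. Let $U\in\R^{M\times n}$ be a fixed matrix with
orthonormal columns, to be chosen in Section~\ref{sec:noise}. For a subspace
$W\subseteq\R^{2n}$ define
\[
Y(W)\triangleq\{(ne_1^Tu,\;u,\;Uv)\mid(u,v)\in W\}\subseteq\R\times\R^n\times\R^M.
\]
Write $x=(t_1,u_1,v_1,t_2,u_2,v_2,x')$ with $t_i\in\R$, $u_i\in\R^n$ and
$v_i\in\R^M$, where $x'$ holds the remaining coordinates. Our feasible sets are
\begin{equation}\label{eq:X}
X=Y(W_1)\times Y(W_2)\times\{0\},\qquad x^1=0.
\end{equation}

\begin{lemma}\label{lm:sim}
After one initial evaluation of each of $\Pi_{W_1}$ and $\Pi_{W_2}$, any
projection onto $X$ can be computed from one further evaluation of each.
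\end{lemma}

\begin{proof}
It suffices to project a point $(t,u,\bar v)$ onto $Y(W)$. Put
$b=\Pi_W(e_1,0)$, which is the initial evaluation, and $y=(u,U^T\bar v)$. Up to
a constant, the squared distance to the point of $Y(W)$ generated by $p\in W$ is
$(t-nb^Tp)^2+\|p-\Pi_Wy\|^2$. The minimizer of this expression over $\R^{2n}$ is
\[
p=(I+n^2bb^T)^{-1}(\Pi_Wy+ntb).
\]
It lies in $W$ because $b\in W$, so it is also the minimizer over $W$.
\end{proof}

\subsection{Choice of $F$}

Let $a=50\epsilon$ and
\begin{equation}\label{eq:F}
F(x,\zeta)=\frac L4(t_1-t_2)^2+a(t_1+t_2)+\zeta^Tx,\qquad\zeta\in\R^d.
\end{equation}
Each $F(\cdot,\zeta)$ is convex and satisfies Assumption~\ref{as:smooth}, and
the noise is $w(x)=\zeta-\E\zeta$.

For $\theta\in\{1,2\}$ write $\theta'=3-\theta$. Call $(\theta,W_1,W_2)$
\emph{good} if $W_\theta$ contains a vector as in Lemma~\ref{lm:geom}(a) and
$W_{\theta'}$ admits a vector $z$ as in Lemma~\ref{lm:geom}(b). For a good
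triple we require the mean $\mu=\E\zeta$ to satisfy
\begin{equation}\label{eq:mean}
\mu\text{ vanishes outside the block }v_{\theta'},\qquad U^T\bar\mu=-2az,
\end{equation}
where $\bar\mu\in\R^M$ is the part of $\mu$ in that block.

\begin{lemma}\label{lm:decode}
Let $(\theta,W_1,W_2)$ be good, let \eqref{eq:mean} hold, and suppose that
$\Delta L\ge2500\epsilon^2$. Then Assumption~\ref{as:gap} holds, and every
$x\in X$ with $r(x)<10\epsilon$ has $t_\theta<t_{\theta'}$.
\end{lemma}

\begin{proof}
For $x\in X$ we have $v_{\theta'}=Uv$ for some $v$ with $z^Tv=t_{\theta'}$.
Hence $\mu^Tx=-2at_{\theta'}$, and with $\tau=t_\theta-t_{\theta'}$,
\[
f(x)=\frac L4\tau^2+a\tau\ge-\frac{a^2}L\ge f(0)-\Delta.
\]
Let $q$ have $t_\theta=1$, have $u_\theta$ equal to the vector $u$ of
Lemma~\ref{lm:geom}(a), and vanish elsewhere. Then $q\in X$, $\|q\|_1\le5$ and
$\nabla f(x)^Tq=L\tau/2+a$. If $\tau\ge0$, then \eqref{eq:holder} gives
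$r(x)\ge a/5=10\epsilon$.
\end{proof}

\subsection{Choices of the noise}\label{sec:noise}

We need laws of $\zeta$ that satisfy \eqref{eq:mean} but look alike for all
$\theta$ and $z$. We use Kashin's theorem \cite{Kas77}: there is an absolute
constant $\kappa$ such that, whenever $M\ge2n$, some $U\in\R^{M\times n}$ with
orthonormal columns satisfies
\begin{equation}\label{eq:kashin}
\|Uv\|_1\ge\sqrt M\,\|v\|/\kappa\qquad\text{for all }v\in\R^n.
\end{equation}

\begin{lemma}\label{lm:noise}
There is an absolute constant $c>0$ with the following property. Let
$N,P\ge1$, $n\le10^4P$, $d\ge8n$ and $\bar N=\lfloor20N\rfloor$. Consider one
of three cases:
\[
\text{1. (V) and }NP^3\le cSd;\qquad
\text{2. (G) and }N^2P^3\le cSd;\qquad
\text{3. (G) and }NP^4\le cSd.
\]
Then there are a matrix $U$ and a law $\nu_0$ on $\R^d$ such that, for every
$\theta$ and every $z$ with $\|z\|^2\le8n^3$, some law $\nu$ of $\zeta$
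satisfies \eqref{eq:mean}, the noise condition of that case, and
\[
\operatorname{TV}\big(\nu^{\otimes\bar N},\nu_0^{\otimes\bar N}\big)\le1/10.
\]
\end{lemma}

\begin{proof}
\emph{Cases 1 and 2.} Take $U$ as in \eqref{eq:kashin} and let $\nu_0$ be the
point mass at $0$. The functional $Uv\mapsto-2az^Tv$ has norm at most
$2a\kappa\|z\|/\sqrt M$ with respect to $\|\cdot\|_1$. By the Hahn--Banach
theorem it extends to $\R^M$ with the same norm. This gives $\mu$ satisfying
\eqref{eq:mean} with
\[
\|\mu\|_\infty^2\le32\kappa^2a^2n^3/M\le C_1\epsilon^2P^3/d.
\]
Put $p=1/(200N)$. Let $\zeta=\mu/p$ with probability $p$, and $\zeta=0$
otherwise. Then $\E\zeta=\mu$, and the total variation distance is at most
$\bar Np\le1/10$.

In Case 1, for small enough $c$,
\[
\E\|\zeta-\mu\|_\infty^2=\frac{1-p}p\|\mu\|_\infty^2\le200\,C_1c\,\sigma^2\le\sigma^2.
\]
In Case 2, each component of $\zeta$ lies in an interval of length at most
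$\|\mu\|_\infty/p\le200\sqrt{C_1c}\,\sigma\le2\sigma$, so (G) follows from
Hoeffding's lemma.

\emph{Case 3.} Let $U$ consist of $M/n$ stacked copies of $\sqrt{n/M}\,I_n$.
Under $\nu_0$, the block $v_i$ of $\zeta$ is $\sigma\sqrt{M/n}\,U\gamma_i$,
where $\gamma_1,\gamma_2$ are independent standard Gaussian vectors in $\R^n$,
and all other coordinates vanish. Each component is zero or normal with variance
$\sigma^2$. Let $\nu$ be $\nu_0$ shifted by $-2aUz$ in the block $v_{\theta'}$.
Then \eqref{eq:mean} and (G) hold, and
\[
\operatorname{KL}\big(\nu^{\otimes\bar N}\,\|\,\nu_0^{\otimes\bar N}\big)
=\bar N\,\frac{4a^2\|z\|^2\,n}{2\sigma^2M}\le\frac{CNP^4}{Sd}\le\frac1{50}
\]
for small enough $c$. Pinsker's inequality completes the proof.
\end{proof}

\section{A method with few projections}\label{sec:method}

In this section and in the analysis of the method we take $L=1$. The general
case follows by dividing $F,\sigma,\Delta$ and $\epsilon$ by $L$, which
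preserves $S$ and $\Delta L/\epsilon^2$.

\subsection{Choice of the step}

Fix $x\in X$, a gradient estimate $G$, a radius $\psi>0$ and a parameter
$\rho\ge4$. Let $B_\psi=\{u\mid\|u\|_1\le\psi\}$. One variant of DISFOM confines
its step to $B_\psi$. We allow the step to leave $B_\psi$ by a Euclidean error
whose price is $\rho$, through the Moreau envelope
\begin{equation}\label{eq:h}
h(u)\triangleq\min_{y\in X}\Big\{G^T(y-x)+\frac\rho2\|y-x-u\|^2\Big\}.
\end{equation}
The minimizer is $y(u)=\Pi_X(x+u-G/\rho)$. The function $h$ is convex, and its
gradient $\nabla h(u)=\rho(x+u-y(u))$ is $\rho$-Lipschitz. So one projection
yields $y(u)$, $h(u)$ and $\nabla h(u)$. Also,
\begin{equation}\label{eq:hle}
h(y-x)\le G^T(y-x)\quad\text{for all }y\in X,\qquad\text{and in particular }h(0)\le0.
\end{equation}

For a nonempty compact convex set $D\subset\R^d$ with support function
$\delta^*_D$, and a standard Gaussian vector $\gamma$, the Steiner point and the
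Gaussian width are
\[
\st(D)\triangleq\E[\gamma\,\delta^*_D(\gamma)],\qquad
\omega(D)\triangleq\E[\delta^*_D(\gamma)].
\]
The next lemma is a form of the stability estimate of \cite{BKLLS20}. It is
proved in Appendix~\ref{app}.

\begin{lemma}\label{lm:steiner}
Let $D'\subseteq D\subseteq B_\psi$ be nonempty, compact and convex. Then
$\st(D)\in D$ and $0\le\omega(D')\le\omega(D)\le\psi\sqrt{6\Lambda}$. For every
$\lambda>0$,
\[
\|\st(D)-\st(D')\|\le\lambda\big(\omega(D)-\omega(D')\big)
+2\psi\sqrt{6\Lambda}\,e^{-\lambda^2/4}.
\]
\end{lemma}

Algorithm~\ref{alg:inner} looks for a point of $B_\psi$ at which $h$ is low, or
for a proof that $h$ is nowhere much lower on $B_\psi$.

\begin{algorithm}[ht]
\caption{Descent or certificate, with input $(x,G,\psi,\rho)$}\label{alg:inner}
\begin{description}
\item[Step 1.] Set $T=\big(12\rho\Lambda\log(24\rho\Lambda)\big)^{1/3}$,
$\alpha=1/T$, $D_0=B_\psi$ and $u_0=s_0=0$.
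\item[Step 2.] For $t=1,2,\dots$:
\begin{description}
\item[Step 2.1] If $h(u_{t-1})\le-3\psi^2$, return the \emph{descent point}
$y(u_{t-1})$.
\item[Step 2.2] Set $q_t=(1-\alpha)u_{t-1}+\alpha s_{t-1}$ and
\[
h_t(u)=h(q_t)+\nabla h(q_t)^T(u-q_t),\qquad
D_t=\{u\in D_{t-1}\mid h_t(u)\le-6\psi^2\}.
\]
\item[Step 2.3] If $D_t=\emptyset$, choose a convex combination $b+p^Tu$ of
$h_1,\dots,h_t$ with $b-\psi\|p\|_\infty\ge-6\psi^2$, and return the
\emph{certified point} $\Pi_X(x+p-G)$.
\item[Step 2.4] Set $s_t=\st(D_t)$ and $\tilde u_t=(1-\alpha)u_{t-1}+\alpha s_t$.
Let $u_t$ be whichever of $\tilde u_t$ and $u_{t-1}$ has the smaller value of $h$.
\end{description}
\end{description}
\end{algorithm}

Step 2.3 is well defined. If $D_t$ is empty, then
$\min_{B_\psi}\max_{i\le t}h_i>-6\psi^2$. By the minimax theorem, some convex
combination of the $h_i$ has the same minimum over $B_\psi$, and that minimum is
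$b-\psi\|p\|_\infty$. Computing Steiner points requires no oracle calls. We
count oracle calls only and make no claim about running time.

\subsection{Choice of the radius and of $G^k$}

Algorithm~\ref{alg:outer} doubles the radius until it obtains a certified point.

\begin{algorithm}[ht]
\caption{Stochastic first-order method with few projections}\label{alg:outer}
\begin{description}
\item[Step 1.] Take $x^1$ and parameters $K,m,\psi_0,\rho$.
\item[Step 2.] For $k=1,\dots,K$:
\begin{description}
\item[Step 2.1] Let $G^k$ be the average of $\nabla F(x^k,\zeta)$ over $m$ new
samples.
\item[Step 2.2] Run Algorithm~\ref{alg:inner} with input $(x^k,G^k,2^j\psi_0,\rho)$
for $j=0,1,\dots$, until it returns a certified point $\hat y^k$. Let $j_k$ be
the last value of $j$ and put $\psi_k=2^{j_k}\psi_0$.
\item[Step 2.3] If $j_k=0$, set $x^{k+1}=x^k$. Otherwise let $x^{k+1}$ be the
descent point returned for $j=j_k-1$.
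\end{description}
\item[Step 3.] Return $\hat y^k$ for a uniformly random $k\in\{1,\dots,K\}$.
\end{description}
\end{algorithm}

The analysis needs the error of the minibatch in two norms. The following
standard bounds are proved in Appendix~\ref{app}.

\begin{lemma}\label{lm:batch}
Under (V) or (G), the error $\xi^k=G^k-\nabla f(x^k)$ satisfies
\[
\E\|\xi^k\|_\infty^2\le24\Lambda\sigma^2/m,\qquad\E\|\xi^k\|^2\le d\sigma^2/m.
\]
\end{lemma}

\section{Complexity analysis}\label{sec:analysis}

\subsection{Key lemmas}

The first lemma is a version, for two subspaces, of the rank-testing bound of
\cite{SW23}.

\begin{lemma}\label{lm:rank}
Let $J\ge1$ be an integer and $n=460J$. Let $\theta$ be uniform on $\{1,2\}$.
Given $\theta$, let $W_\theta$ and $W_{\theta'}$ be independent uniform
subspaces of $\R^{2n}$, of dimensions $n+3$ and $n-3$. Suppose that a randomized
procedure, in each of $J$ rounds, adaptively chooses $y_1,y_2$ and observes
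$\Pi_{W_1}y_1$ and $\Pi_{W_2}y_2$. Then it guesses $\theta$ correctly with
probability at most $3/5$.
\end{lemma}

\begin{proof}
Fix the internal randomness, and consider one of the subspaces, $W$, of
dimension $l=n\pm3$. Let $V_j$ be the span of the first $j$ queries to $W$ and
their answers. The map $\Pi_W$ is known on $V_j$ and leaves $V_j$ invariant. We
may therefore assume that the next query is a unit vector $y\in V_j^\perp$,
since the answer to any other query can be computed from the answer to one of
this form.

We claim that $\dim V_j=2j$ and that, given $\theta$ and the past,
$W'=W\cap V_j^\perp$ is a uniform subspace of $V_j^\perp$ of dimension $l-j$.
This holds for $j=0$. Suppose that it holds for some $j<J$. The law of $W'$ is
invariant under the orthogonal maps of $V_j^\perp$ that fix $y$. So the answer is
\[
\Pi_{W'}y=\beta y+\sqrt{\beta(1-\beta)}\,\eta,\qquad
\beta\sim\Beta\Big(\frac{l-j}2,\frac{2n-l-j}2\Big),
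\]
where $\eta$ is uniform on the unit sphere of $V_j^\perp\cap y^\perp$ and
independent of $\beta$. Almost surely $0<\beta<1$, so the plane spanned by $y$
and $\eta$ is the sum of a line in $W'$ and a line orthogonal to $W'$. Given
$(\beta,\eta)$, the law of $W'$ is still invariant under the orthogonal maps
that fix this plane pointwise. This proves the claim for $j+1$. Each answer
depends on only one subspace, so $W_1$ and $W_2$ also remain conditionally
independent.

Given the past, only the law of $\beta$ depends on $\theta$. With
$g=(n-j-3)/2$, the two possible laws are $\Beta(g+3,g)$ and $\Beta(g,g+3)$.
Their density ratio is $(\beta/(1-\beta))^3$. In terms of the digamma function
$\Psi$, their divergence in either direction is
\[
3\big(\Psi(g+3)-\Psi(g)\big)=3\sum_{i=0}^2\frac1{g+i}\le\frac{18}{n-j-3}.
\]
By the chain rule over both subspaces and $j=0,\dots,J-1$, the divergence
between the two laws of the transcript is at most $36J/(n-J-2)\le36/457<2/25$.
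By Pinsker's inequality their total variation distance is at most $1/5$. Hence
the guess is correct with probability at most $\frac12+\frac1{10}$.
\end{proof}

The next two lemmas describe the cost and the output of
Algorithm~\ref{alg:inner}.

\begin{lemma}\label{lm:cost}
Algorithm~\ref{alg:inner} stops after at most $13T$ projections.
\end{lemma}

\begin{proof}
Note that $T\ge1$ and $s_0=\st(D_0)$. Call an iteration that reaches Step 2.4
\emph{short} if $\|s_t-s_{t-1}\|\le2\psi/\sqrt{\rho\alpha}$, and \emph{long}
otherwise.

We have $\tilde u_t-q_t=\alpha(s_t-s_{t-1})$, $h_t\le h$ and $s_t\in D_t$. In a
short iteration, smoothness of $h$ gives
\begin{align*}
h(\tilde u_t)&\le h_t(\tilde u_t)+\frac{\rho\alpha^2}2\|s_t-s_{t-1}\|^2\\
&\le(1-\alpha)h(u_{t-1})-6\alpha\psi^2+2\alpha\psi^2\le h(u_{t-1})-\alpha\psi^2,
\end{align*}
where the last step uses $h(u_{t-1})>-3\psi^2$. The values $h(u_t)$ never
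increase and $h(u_0)\le0$. So there are at most $3T+1$ short iterations.

Apply Lemma~\ref{lm:steiner} with $\lambda=\sqrt{2\log(24\rho\Lambda)}$. Its
last term then equals $\psi/\sqrt\rho\le\psi/\sqrt{\rho\alpha}$. Thus a long
iteration decreases $\omega(D_t)$ by at least $\psi/(\lambda\sqrt{\rho\alpha})$.
The number of long iterations is therefore at most
$\lambda\sqrt{6\Lambda\rho\alpha}=\sqrt{T^3\alpha}=T$.

One projection evaluates $h(u_0)$, and every iteration, including the last,
uses at most two. The total is at most $1+2(4T+2)\le13T$.
\end{proof}

\begin{lemma}\label{lm:output}
Let $L=1$ and $\xi=G-\nabla f(x)$. In Algorithm~\ref{alg:inner}, a descent
point $y$ and a certified point $\hat y$ satisfy, respectively,
\begin{align}
f(y)&\le f(x)-\psi^2+\|\xi\|_\infty^2+\|\xi\|^2/\rho,\label{eq:desc}\\
r(\hat y)&\le11\psi+\|\xi\|_\infty.\label{eq:cert}
\end{align}
\end{lemma}

\begin{proof}
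Let $y=y(u)$ with $u\in B_\psi$ and $h(u)\le-3\psi^2$, and put $e=y-x-u$. By
\eqref{eq:h}, $G^T(y-x)=h(u)-\frac\rho2\|e\|^2$. Hence
\begin{align*}
f(y)-f(x)&\le G^T(y-x)-\xi^T(u+e)+\tfrac12\|u+e\|^2\\
&\le-3\psi^2+\psi\|\xi\|_\infty+\psi^2+\|\xi\|\|e\|-\Big(\frac\rho2-1\Big)\|e\|^2.
\end{align*}
Now $\psi\|\xi\|_\infty\le\psi^2+\|\xi\|_\infty^2$. Since $\rho\ge4$, the last
two terms add up to at most $\|\xi\|\|e\|-\frac\rho4\|e\|^2\le\|\xi\|^2/\rho$.
This proves \eqref{eq:desc}.

The affine function in Step 2.3 lies below $h$ on all of $\R^d$. Hence
$b\le h(0)\le0$, and the inequality $b-\psi\|p\|_\infty\ge-6\psi^2$ yields
$\|p\|_\infty\le6\psi$ and $b\ge-6\psi^2$. By \eqref{eq:hle},
\[
(p-G)^T(y-x)\le-b\le6\psi^2\qquad\text{for all }y\in X.
\]
The vector $v=x+p-G-\hat y$ belongs to $\mathcal N_X(\hat y)$. From
$v^T(x-\hat y)\le0$ we obtain
$\|\hat y-x\|^2\le(p-G)^T(\hat y-x)\le6\psi^2$. Finally,
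\[
\nabla f(\hat y)+v=\big(\nabla f(\hat y)-\nabla f(x)\big)+(x-\hat y)+p-\xi.
\]
The $\ell_\infty$ norm of the right side is at most
$(2\sqrt6+6)\psi+\|\xi\|_\infty$, which proves \eqref{eq:cert}.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever
$\Delta L\ge2500\epsilon^2$ and $P\le cd$. Suppose that there is an
$(N,P)$-method for the instances satisfying
Assumptions~\ref{as:oracle}--\ref{as:gap}.
\begin{itemize}
\item[(a)] Under (V), $NP^3\ge cSd$.
\item[(b)] Under (G), $N^2P^3\ge cSd$ and $NP^4\ge cSd$.
\end{itemize}
This remains true if the method has to work only when $X$ is a linear subspace
and $F$ is a known convex quadratic plus a random linear term.
\end{theorem}

\begin{proof}
Suppose that one of the three inequalities fails. Put
\[
\bar N=\lfloor20N\rfloor,\qquad J=\lfloor20P\rfloor+1,\qquad n=460J.
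\]
Then $n\le10^4P$, and $d\ge8n$ if $c$ is small enough. Take $U$ and $\nu_0$
from the corresponding case of Lemma~\ref{lm:noise}.

We turn the method into a test for $\theta$. Run it on \eqref{eq:X} and
\eqref{eq:F}, and abort if it asks for more than $\bar N$ samples or more than
$J-1$ projections. If it returns a point, guess the index $i$ for which $t_i$ is
smaller. After an abort or a tie, guess $1$.

Fix a good triple $(\theta,W_1,W_2)$ and first let the samples have the law
$\nu$ of Lemma~\ref{lm:noise}. By Lemmas~\ref{lm:decode} and~\ref{lm:noise},
this instance satisfies all the assumptions. By Markov's inequality, the method
exceeds one of the two limits with probability at most $1/10$, and its output
has residual at least $10\epsilon$ with probability at most $1/10$. By
Lemma~\ref{lm:decode}, the guess is correct with probability at least $8/10$.
The test reads at most $\bar N$ samples. So if they are drawn from $\nu_0$
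instead, the guess is still correct with probability at least $7/10$.

Now draw $(\theta,W_1,W_2)$ as in Lemma~\ref{lm:rank}, and draw the samples
from $\nu_0$. By Lemma~\ref{lm:geom}, the triple is good with probability at
least $7/8$. The guess is therefore correct with probability at least
\[
\frac78\cdot\frac7{10}>\frac35.
\]
But the samples are now independent of the triple, so they are internal
randomness of the test. By Lemma~\ref{lm:sim}, the test can be carried out in
$J$ rounds of queries to $\Pi_{W_1}$ and $\Pi_{W_2}$. This contradicts
Lemma~\ref{lm:rank}.
\end{proof}

\begin{remark}
For fixed problem constants and accuracy, minibatch DISFOM uses
$N=\mathcal O(\log d)$ samples. Suppose that its proximal problems are solved
by ADMM as in \cite{XBL24}, and that the accuracy is small enough. By
Theorem~\ref{thm:lower}(b), the expected total number of ADMM iterations is
\[
\Omega\big(d^{1/3}/(\log d)^{2/3}\big)
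\]
on some subspace, whatever the penalty parameter. The same bound applies to the
projections of any other inner solver that accesses $X$ only by projecting. The
linear convergence of ADMM is not contradicted, because its contraction factor
depends on $X$. The theorem says nothing about sets that are given explicitly,
such as the boxes treated in \cite{XBL25}.
\end{remark}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:oracle}--\ref{as:gap} hold with (V) or (G), and rescale
so that $L=1$. For any integer $m\ge6\cdot10^4S\Lambda$, set
\[
\psi_0=\frac\epsilon{34},\qquad
K=\Big\lceil\frac{34^2\Delta L}{\epsilon^2}\Big\rceil,\qquad
\rho=4+\frac{2d\sigma^2}{m\psi_0^2}.
\]
Then Algorithm~\ref{alg:outer} is an $(N,P)$-method with
\[
N=Km,\qquad P=CK\Big(1+\frac{Sd}m\Big)^{1/3}\Lambda^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $E_k=\|\xi^k\|_\infty^2+\|\xi^k\|^2/\rho$. Since
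$48\cdot34^2\le6\cdot10^4$, Lemma~\ref{lm:batch} gives
$\E\|\xi^k\|_\infty^2\le\psi_0^2/2$ and $\E E_k\le\psi_0^2$. By
\eqref{eq:desc}, a descent point can be returned only at radii $\psi$ with
$\psi^2\le f(x^k)-\inf_Xf+E_k$. So Step 2.2 terminates. Moreover,
\[
f(x^{k+1})\le f(x^k)-\tfrac14(\psi_k^2-\psi_0^2)+E_k.
\]
This is trivial if $j_k=0$, and otherwise it follows from \eqref{eq:desc} at
radius $\psi_k/2$. Summing over $k$ and taking expectations,
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=1}^K\E\psi_k^2\le\psi_0^2+\frac{4\Delta}K+4\psi_0^2\le9\psi_0^2.
\end{equation}
By \eqref{eq:cert}, \eqref{eq:avg} and Jensen's inequality, the expected
residual of the output is at most $11\cdot3\psi_0+\psi_0=\epsilon$.

Iteration $k$ calls Algorithm~\ref{alg:inner} exactly $j_k+1$ times, and
$j_k+1\le4^{j_k}=\psi_k^2/\psi_0^2$. By \eqref{eq:avg}, the expected number of
calls is at most $9K$. By Lemma~\ref{lm:cost}, each call costs at most $13T$
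projections. Finally, $\rho=\mathcal O(1+Sd/m)$ and $\rho\le4+d$, so
$T=\mathcal O\big((1+Sd/m)^{1/3}\Lambda^{2/3}\big)$.
\end{proof}

\subsection{The trade-off}

Let $P^*(N)$ be the infimum of those $P$ for which an $(N,P)$-method exists.
Let $Q^*$ be the infimum of $N+P$ over all such pairs.

\begin{corollary}\label{cor:curve}
Let $\Delta L\ge2500\epsilon^2$, let $K$ be as in Theorem~\ref{thm:upper}, and
let $N\ge K\lceil6\cdot10^4S\Lambda\rceil$. Under (V),
\[
c\Big(1+\frac{Sd}N\Big)^{1/3}\le P^*(N)\le
CK^{4/3}\Big(1+\frac{Sd}N\Big)^{1/3}\Lambda^{2/3}.
\]
Under (G), the same upper bound holds, and
\[
P^*(N)\ge c\max\Big\{\Big(\frac{Sd}{N^2}\Big)^{1/3},\Big(\frac{Sd}N\Big)^{1/4}\Big\}.
\]
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with
$m=\lfloor N/K\rfloor\ge N/(2K)$. The lower bounds follow from
Theorem~\ref{thm:lower} and $P\ge1$. In the remaining case $P>cd$ they hold
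trivially, because $S\le N$.
\end{proof}

For fixed $\Delta L/\epsilon^2$, the bounds under (V) agree in $d$, $N$ and
$\sigma/\epsilon$ up to the factor $\Lambda^{2/3}$.

\begin{corollary}
Fix $L,\sigma,\Delta,\epsilon$ with $\Delta L\ge2500\epsilon^2$, and let
$d\to\infty$.
\begin{itemize}
\item[(a)] Under (V), $Q^*=\Omega(d^{1/4})$ and
$Q^*=\mathcal O(d^{1/4}\sqrt{\log d})$.
\item[(b)] Under (G), $Q^*=\Omega(d^{1/5})$ and
$Q^*=\mathcal O(d^{1/4}\sqrt{\log d})$.
\item[(c)] Under either condition, a method with polylogarithmic $N$ needs
$P\ge d^{1/3}/\operatorname{polylog}d$, and a method with polylogarithmic $P$
needs $N\ge d/\operatorname{polylog}d$. Both bounds are attained up to
logarithmic factors.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, using
$(N+P)^4\ge NP^3$ in (a) and $(N+P)^5\ge NP^4$ in (b). For the upper bounds,
apply Theorem~\ref{thm:upper} with $m=\lceil d^{1/4}\sqrt\Lambda\rceil$ in (a)
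and (b), and with $m=\lceil6\cdot10^4S\Lambda\rceil$ and $m=d$ in (c).
\end{proof}

\section{Conclusion}\label{sec:concl}

When the feasible set is reached only through Euclidean projections, no method
is dimension-insensitive in both samples and projections. For fixed problem
constants, small fixed accuracy and bounded variance in $\ell_\infty$, the
trade-off is $NP^3\approx d$ up to logarithmic factors. For componentwise
sub-Gaussian noise we have determined its two ends.

Three questions remain. The first is the sub-Gaussian trade-off between the
ends, where the exponent of $N+P$ lies between $1/5$ and $1/4$. The second
concerns noise with independent components, since our hard instances use
dependent ones. The third is the joint dependence on $d$ and
$\Delta L/\epsilon^2$: our lower bounds do not grow with the latter, and we
have not optimized the upper bound in it.

\appendix
\section{Proofs}\label{app}

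Both proofs use the following maximal inequality, which is also the content of
\cite[Lemma~5]{XBL24}. If $Z\in\R^d$ satisfies $\E e^{tZ_i}\le e^{vt^2/2}$ for
all $i$ and $t$, then
\begin{equation}\label{eq:max}
\E\|Z\|_\infty^2\le6v\Lambda.
\end{equation}
Indeed, for an independent standard normal $\gamma_0$,
\[
\E e^{Z_i^2/(6v)}=\E e^{\gamma_0Z_i/\sqrt{3v}}\le\E e^{\gamma_0^2/6}\le2,
\]
and Jensen's inequality gives $\exp\big(\E\|Z\|_\infty^2/(6v)\big)\le2d$.

\begin{proof}[Proof of Lemma~\ref{lm:steiner}]
The function $\delta_D^*$ is Lipschitz, and its gradient lies in $D$ wherever it
exists. Gaussian integration by parts gives
$\st(D)=\E\nabla\delta^*_D(\gamma)\in D$. For any $u\in D'$ we have
\[
u^T\gamma\le\delta^*_{D'}(\gamma)\le\delta^*_D(\gamma)\le\psi\|\gamma\|_\infty.
\]
Taking expectations and using \eqref{eq:max} bounds the widths. The same chain
shows that $\varphi=\delta^*_D-\delta^*_{D'}$ satisfies
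$0\le\varphi(\gamma)\le2\psi\|\gamma\|_\infty$. For a unit vector $v$,
\[
v^T\big(\st(D)-\st(D')\big)=\E[v^T\gamma\,\varphi(\gamma)]
\le\lambda\,\E\varphi(\gamma)+\E[(v^T\gamma-\lambda)_+\,\varphi(\gamma)].
\]
Here $\E\varphi(\gamma)=\omega(D)-\omega(D')$, and
\[
\E(v^T\gamma-\lambda)_+^2=\frac1{\sqrt{2\pi}}\int_0^\infty t^2e^{-(t+\lambda)^2/2}\,dt
\le e^{-\lambda^2/2}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:max} bound the last expectation by
$2\psi\sqrt{6\Lambda}\,e^{-\lambda^2/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:batch}]
Condition on $x^k$ and write $\xi^k=\frac1m\sum_{i=1}^mw^i$, where the $w^i$
are independent copies of $w(x^k)$. Under either condition, each component of
$w^i$ has variance at most $\sigma^2$. This gives the Euclidean bound.

Under (G), apply \eqref{eq:max} with $v=\sigma^2/m$. Under (V), let
$\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. By
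symmetrization,
\[
\E\Big\|\sum_iw^i\Big\|_\infty^2\le4\,\E\Big\|\sum_i\varepsilon_iw^i\Big\|_\infty^2.
\]
Given the $w^i$, the sum on the right satisfies the hypothesis of
\eqref{eq:max} with $v=\sum_i\|w^i\|_\infty^2$. So the right side is at most
$24\Lambda m\sigma^2$. Divide by $m^2$.
\end{proof}

\end{document}
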